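# COUNTABLE SYSTEMS OF VARIATIONAL INEQUALITIES AND BINARY TREES

Claude

*Autonomous unpublished manuscript*

We consider countable systems of variational inequalities on uniformly bounded, weakly compact convex subsets of Banach spaces. The operators are sums of uniformly bounded hemicontinuous interactions on the cliques of a connected graph of bounded degree. All such systems with monotone interactions are solvable if and only if the graph contains no subdivision of the infinite binary tree. For interactions with a common modulus of continuity, all monotone systems are approximately solvable if and only if the graph contains no such subdivision with paths of bounded length. The second criterion also holds, without monotonicity, for gradient interactions with a common modulus of continuity. The counterexamples are affine systems in Hilbert spaces.

## 1. INTRODUCTION

Browder [7] and Hartman and Stampacchia [14] proved that the variational inequality of a monotone hemicontinuous operator is solvable on every nonempty bounded closed convex subset of a reflexive Banach space. Ernst and Théra [11] showed that, for a bounded linear operator on a Hilbert space, such solvability is equivalent to pseudomonotonicity in the sense of Brézis. Pang [19] used finite systems of variational inequalities to model equilibria, and Ansari and Yao [3] solved systems by a fixed point theorem for families of maps. Peng [20] obtained existence theorems, without monotonicity, for countable systems of set-valued vector quasi-variational-like inequalities.

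In Peng's theorems, compactness does the work of monotonicity. To apply them to weakly compact sets, the operators must carry weak convergence to uniform convergence on those sets, which excludes even the identity on the unit ball of $\ell_2$. Allevi, Gnudi and Konnov [1, 2] treated finite and countable products under relative pseudomonotonicity, a condition on a weighted sum of the inequalities. For a translation invariant system on a lattice, however, the unweighted sum need not converge, and summable weights generally destroy monotonicity. The theory of monotone and infinite networks (Minty [18], Zemanian [22]) is concerned mainly with scalar unknowns or with solutions of finite power.

This leaves a basic question. Does the Browder–Hartman–Stampacchia theorem hold for a countable system, with neither compactness of the operators nor summability? We show that the answer is determined by the graph $\Gamma$ which records the interacting unknowns. Let $\Gamma$ be connected and of bounded degree, let the sets and interactions be uniformly bounded, and call a system monotone if each of its interactions is monotone.

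1. All monotone systems on $\Gamma$ have solutions if and only if $\Gamma$ contains no subdivision of the infinite binary tree (Theorem 3.1).
2. All uniformly continuous monotone systems on $\Gamma$ have $\varepsilon$-solutions for every $\varepsilon>0$ if and only if $\Gamma$ contains no such subdivision with paths of bounded length. The same criterion holds for uniformly continuous potential systems, which need not be monotone (Theorem 4.1).

Thus the classical theorem survives on $\mathbb Z$. On $\mathbb Z^2$ it fails, although uniformly continuous monotone systems remain approximately solvable. On a regular tree of degree at least three, even approximate solvability fails for convex quadratic interactions.

The main step for Theorem 3.1 is to construct boundary conditions at the ends of $\Gamma$ through which no power enters. This is a nonlinear counterpart of the dissipative extensions of Phillips [21]. We use minimal convex majorants, which Martínez-Legaz and Svaiter [17] studied for the duality product. Our relaxed solutions resemble the coarse correlated equilibria used for finite zero-sum networks in [8]. The proof of Theorem 4.1 adds a summable sequence of perturbations, in the manner of Borwein and Preiss [6]. Its graph condition is akin to supramenability of groups; see [16]. The counterexamples develop the fixed point free maps of Kakutani [15] and of Benyamini and Sternfeld [5].

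## 2. PROBLEM STATEMENT AND PRELIMINARIES

Throughout, $\Gamma$ is a connected graph on a countable set $I$, with degrees at most $\Delta$, where $\Delta\geqslant1$. Let $\mathcal E$ be the set of its cliques, that is, nonempty sets of pairwise adjacent vertices, singletons included. Each vertex lies in at most $\kappa=2^\Delta$ cliques. For $U\subseteq I$, let $\partial U$ be the set of vertices outside $U$ with a neighbour in $U$, let $U^+=U\cup\partial U$, and let $\mathcal E(U)$ be the set of cliques meeting $U$.

For each $i\in I$, let $X_i$ be a nonempty weakly compact convex subset of a real Banach space $E_i$. Write $X_U=\prod_{i\in U}X_i$ and $X=X_I$. For each $e\in\mathcal E$, let
$$T^e=(T^e_i)_{i\in e}:X_e\to\prod_{i\in e}E_i^*$$
be hemicontinuous, that is, weak* continuous on line segments. These data form a *bounded system on* $\Gamma$ if the sets $X_i$ and the ranges of the maps $T_i^e$ are bounded in norm by one constant. Put
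$$T_i(x)=\sum_{e\ni i}T_i^e(x|_e).$$
An *$\varepsilon$-solution* is a point $\bar x\in X$ such that, for each $i\in I$,
$$\langle T_i(\bar x),y-\bar x_i\rangle\geqslant-\varepsilon,\qquad\forall y\in X_i.$$
A *solution* is a $0$-solution. The system is *approximately solvable* if it has an $\varepsilon$-solution for every $\varepsilon>0$. In existence proofs we rescale so that the common bound is $1$.

**DEFINITION 2.1.** A bounded system is

1. *monotone* if $\sum_{i\in e}\langle T^e_i(x)-T^e_i(y),x_i-y_i\rangle\geqslant0$ for all $e\in\mathcal E$ and $x,y\in X_e$;
2. *potential* if there are functions $f^e:X_e\to\mathbb R$ with
$$f^e(y)-f^e(x)=\int_0^1\sum_{i\in e}\langle T_i^e(x+t(y-x)),y_i-x_i\rangle\,dt;$$
3. *uniformly continuous* if the maps $T_i^e$ have a common modulus of norm continuity;
4. *affine* if the $E_i$ are separable Hilbert spaces and $T^e(x)=A^ex+q^e$, with $A^e$ linear and $\sup_e\|A^e\|<\infty$.

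The model includes the following problems.

(i) If $\Gamma$ is finite and complete, it is a variational inequality over a product set, as in [19].

(ii) If $T^{\{i,j\}}(x)=(A_{ij}x_j,-A_{ij}^*x_i)$ on the edges and the other interactions vanish, the system is monotone. Its solutions are the Nash equilibria of a network of bilinear zero-sum games.

(iii) The solutions of a potential system are the constrained stationary points of the formal energy $\sum_ef^e$, which need be neither convex nor convergent.

**REMARK 2.1.** Our problem is the scalar single-valued case of the system in [20], with $\eta_i(y,x)=y-x$ and constant constraint maps. The constraint maps in the theorems of [20] are in fact constant: their lower sections are both open and closed, and $X$ is connected.

**LEMMA 2.1.** ([12].) *Let $\mathcal F$ be a family of lower semicontinuous convex real functions on a nonempty compact convex set. If every finite convex combination of members of $\mathcal F$ is nonpositive at some point, then all members of $\mathcal F$ are nonpositive at a common point.*

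**LEMMA 2.2.** (Compare [7, 14].) *Let $K$ be a nonempty weakly compact convex subset of a Banach space $E$, let $T:K\to E^*$ be monotone and hemicontinuous, and let $g:K\to\mathbb R$ be convex and continuous. Then some $x\in K$ satisfies $\langle T(x),y-x\rangle+g(y)-g(x)\geqslant0$ for all $y\in K$.*

PROOF: Put $h_y(x)=\langle T(y),x-y\rangle+g(x)-g(y)$. By monotonicity and convexity, a convex combination $\sum\alpha_lh_{y_l}$ is nonpositive at $\sum\alpha_ly_l$. Lemma 2.1 gives $x$ with $h_y(x)\leqslant0$ for all $y$. Replace $y$ by $x+t(y-x)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. ∎

**LEMMA 2.3.** ([10].) *If $f$ is continuous and bounded below on a nonempty complete metric space and $\eta>0$, there is a point $c$ with $f(y)\geqslant f(c)-\eta\,d(y,c)$ for all $y$.*

The *binary tree* is the infinite rooted tree in which every vertex has two children. A *subdivided binary tree* is obtained by replacing its edges by internally disjoint finite paths. The original vertices are called *branch vertices* and keep their generations, the root having generation $0$. The tree is *boundedly subdivided* if the paths have bounded length. Subgraphs need not be induced.

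We use the standard theory of ends [9, Chapter 8]. A *ray* is a one-way infinite path. Two rays belong to the same *end* if, after deleting any finite set, they have tails in the same component. We call $U\subseteq I$ a *region* if $\partial U$ is finite. A region has finitely many components, each again a region. Let $\Omega(U)$ be the set of ends whose rays have tails in the region $U$; it is nonempty if $U$ is infinite. The sets $\Omega(U)$ form a base of closed and open sets for a compact Hausdorff topology on $\Omega=\Omega(I)$.

**LEMMA 2.4.** (Halin's grid theorem [13, 9].) *If an end contains infinitely many disjoint rays, then there are disjoint rays $R_1,R_2,\dots$ and, for each $n$, infinitely many disjoint paths from $R_n$ to $R_{n+1}$, all these paths being internally disjoint from one another and from the rays.*

**LEMMA 2.5.** ([4].) *An infinite connected locally finite graph with positive Cheeger constant contains a tree with positive Cheeger constant. Here the Cheeger constant of a graph is the infimum of $|\partial F|/|F|$ over its nonempty finite vertex sets.*

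We shall need two consequences.

**LEMMA 2.6.** *Suppose that $\Gamma$ contains no subdivided binary tree. Then $\Omega$ is countable. Moreover, for every region $U$ and $\omega\in\Omega(U)$, there are regions $C_0=U,C_1,C_2,\dots$ such that $\omega\in\Omega(C_n)$ for all $n$ and*
$$C_{n+1}^+\subseteq C_n,\qquad\bigcap_nC_n=\emptyset,\qquad\sup_n|\partial C_n|<\infty.\tag{2.1}$$

PROOF: Fix a rooted spanning tree. Given a ray $R$ of $\Gamma$, the tree paths from the root to the vertices of $R$ form an infinite locally finite tree, which contains a ray in the same end as $R$. If $\Omega$ were uncountable, the spanning tree would therefore have uncountably many rays from the root. Each vertex lying on uncountably many of them has two incomparable descendants with the same property. This would give a subdivided binary tree.

Next choose, successively, increasing finite sets $S_n\supseteq\partial C_{n-1}$ which exhaust $I$, and connected regions $C_n$ with $\omega\in\Omega(C_n)$ and $C_n^+\cap S_n=\emptyset$. At each step take $|\partial C_n|$ as small as possible. The connected set $C_n^+$ meets $C_{n-1}$ and misses its boundary, so $C_n^+\subseteq C_{n-1}$. Only the last condition in (2.1) remains.

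Let $n\geqslant1$, and suppose that a finite set $Z$ separates $\partial C_n$ from $\partial C_{n+1}$ in the graph induced on $C_n^+\setminus C_{n+1}$. The component of $I\setminus Z$ containing $C_{n+1}$ lies in $C_n$ and has its boundary in $Z$. Minimality gives $|Z|\geqslant|\partial C_n|$. By Menger's theorem, that induced graph contains disjoint paths from all the vertices of $\partial C_n$ to $\partial C_{n+1}$, each meeting the two boundaries only at its endpoints. These paths concatenate to disjoint rays of $\omega$.

If $|\partial C_n|$ were unbounded, there would be infinitely many such rays, and Lemma 2.4 would apply. But the configuration in that lemma contains a subdivided binary tree. Indeed, suppose a finite rooted tree has one leaf on each of $R_1,\dots,R_k$, with the tails beyond the leaves unused. To split the leaf on $R_l$, first extend the leaves on $R_k,\dots,R_{l+1}$, in this order, to the next ray, each time using a connecting path beyond everything already used. Then branch from $R_l$ to $R_{l+1}$. Splitting all leaves in turn gives the forbidden tree. ∎

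**LEMMA 2.7.** *Suppose that $\Gamma$ contains no boundedly subdivided binary tree. For every finite $A\subseteq I$ and $h>0$, there is a finite $B\supseteq A$ such that every $J\subseteq I$ meeting $A$ has a subset $F\subseteq J\cap B$ with $|\partial F\cap J|<h|F|$.*

PROOF: Otherwise, let $B$ run through an exhaustion of $I$ and take a pointwise convergent subsequence of the offending sets $J$. The limit $J$ meets $A$ and satisfies $|\partial F\cap J|\geqslant h|F|$ for all finite $F\subseteq J$. By Lemma 2.5, applied to a component of $J$, the graph $\Gamma$ contains a tree with Cheeger constant $h'>0$.

Root this tree and delete all vertices having finitely many descendants. Every remaining vertex has a remaining child. Consider a descending path of $n$ vertices, each with exactly one remaining child. Together with the deleted branches attached to it, this path is a finite set with at most two boundary vertices in the original tree. Hence $n\leqslant2/h'$. Every remaining vertex therefore has, within bounded distance, a descendant with at least two remaining children. This gives a boundedly subdivided binary tree. ∎

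## 3. EXISTENCE RESULTS

**THEOREM 3.1.** *For a connected graph $\Gamma$ of bounded degree, the following are equivalent.*

(i) *$\Gamma$ contains no subdivided binary tree.*

(ii) *Every bounded monotone system on $\Gamma$ has a solution.*

(iii) *Every bounded affine monotone system on $\Gamma$ has a solution.*

We prepare for (i) ⇒ (ii) by fixing a bounded monotone system. The products $\langle T_i^e(x),x_i\rangle$ do not pass to weak limits, so we record them as separate coordinates. For $x\in X_e$, put
$$m_e(x)=\big(x_i,\,T_i^e(x),\,\langle T_i^e(x),x_i\rangle\big)_{i\in e}.$$
Give the three kinds of coordinates the weak, weak* and usual topologies. The closed convex hull $M_e$ of the range of $m_e$ is compact.

A *state on $U$* is a family $\mu=(x_i,p_i^e,w_i^e)$, indexed by $i\in e\in\mathcal E(U)$, in which $x_i$ does not depend on $e$ and $(x_i,p_i^e,w_i^e)_{i\in e}\in M_e$ for every $e$. The states on $U$ form a compact convex set. A state is *balanced at* $i\in U$ if
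$$b_{i,y}(\mu):=\sum_{e\ni i}\big(w_i^e-\langle p_i^e,y\rangle\big)\leqslant0,\qquad\forall y\in X_i.$$
It is *pinned to $z_i$ at* $i\in U^+$ if $x_i=z_i$ and $w_i^e=\langle p_i^e,z_i\rangle$ whenever $i\in e\in\mathcal E(U)$. Balance, and pinning to a fixed point, are closed convex conditions.

For states $\mu=(x,p,w)$ and $\nu=(\tilde x,\tilde p,\tilde w)$, define
$$\phi_i^e(\mu,\nu)=w_i^e+\tilde w_i^e-\langle p_i^e,\tilde x_i\rangle-\langle\tilde p_i^e,x_i\rangle,\qquad
d_e=\sum_{i\in e}\phi_i^e,\qquad d_i=-\sum_{e\ni i}\phi_i^e.$$
These functions are symmetric, and are affine and continuous in each variable separately. Also $|\phi_i^e|\leqslant4$. Monotonicity says that $d_e(m_e(x),m_e(y))\geqslant0$. Passing to closed convex hulls one variable at a time gives $d_e\geqslant0$ on $M_e\times M_e$. If both states are balanced at $i$, then
$$d_i(\mu,\nu)=-b_{i,\tilde x_i}(\mu)-b_{i,x_i}(\nu)\geqslant0.$$

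**LEMMA 3.2.** *Let $\mu=(x,p,w)$ be a state on $I$, balanced everywhere, with $d_e(\mu,\mu)=d_i(\mu,\mu)=0$ for all $e$ and $i$. Then $x$ is a solution.*

PROOF: The equality $d_e(\mu,\mu)=0$ means that $\sum_{i\in e}w_i^e=\sum_{i\in e}\langle p_i^e,x_i\rangle$. Hence, for $y\in X_e$,
$$0\leqslant d_e(\mu,m_e(y))=\sum_{i\in e}\langle T_i^e(y)-p_i^e,y_i-x_i\rangle.\tag{3.1}$$
Given $z\in X_i$, let $y$ agree with $x$ except that $y_i=x_i+t(z-x_i)$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle T_i^e(x),z-x_i\rangle\geqslant\langle p_i^e,z-x_i\rangle$. Sum over $e\ni i$ and use $d_i(\mu,\mu)=0$ to obtain
$$\langle T_i(x),z-x_i\rangle\geqslant-b_{i,z}(\mu)\geqslant0.\qquad∎$$

Let $U$ be a region. For pairs of states balanced on $U$, define the *dissipation* and the *boundary power* by
$$K_U=\sum_{e\in\mathcal E(U)}d_e+\sum_{i\in U}d_i\in[0,\infty],\qquad
\Pi_U=\sum_{e\in\mathcal E(U)}\ \sum_{i\in e\setminus U}\phi_i^e.$$
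The second sum has finitely many terms. If $U$ is finite, then $K_U=\Pi_U$. In general, $K_U-\Pi_U$ is the power supplied from infinity.

**DEFINITION 3.1.** A nonempty compact convex set $\mathcal S$ of states on a region $U$, all balanced on $U$, is *admissible* if

(a) $K_U\leqslant\Pi_U$ on $\mathcal S\times\mathcal S$;

(b) for each $z\in X_{\partial U}$, some member of $\mathcal S$ is pinned to $z$ on $\partial U$.

A region is *passive* if it has an admissible set.

Since $\Pi_I=0$, Lemma 3.2 gives a solution as soon as $I$ is passive.

**LEMMA 3.3.** *Let a region $U$ be the disjoint union of a finite set $S$ and regions $L_1,\dots,L_m$, with no edges between different $L_l$. Suppose that each $L_l$ has an admissible set $\mathcal S_l$. Then the states balanced on $U$ whose restrictions belong to all the $\mathcal S_l$ form an admissible set. In particular, finite regions are passive.*

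PROOF: Each clique meets at most one $L_l$. Let $\mathcal E'$ be the finite set of cliques in $\mathcal E(U)$ meeting none. Cancelling the terms $\phi_i^e$ with $i\in S$ gives
$$\Pi_U=\sum_l\Pi_{L_l}+\sum_{e\in\mathcal E'}d_e+\sum_{i\in S}d_i.\tag{3.2}$$
The same identity holds with $K$ in place of $\Pi$. This proves (a).

Fix $z\in X_{\partial U}$. Let $\mathcal N$ be the compact convex set of states on $U$ which restrict into every $\mathcal S_l$ and are pinned to $z$ on $\partial U$. For every $y\in X_S$, some member of $\mathcal N$ is also pinned to $y$ on $S$: use (b) on each $L_l$, and use $m_e$ on the cliques of $\mathcal E'$.

A convex combination of the functions $b_{i,y}$, with $i\in S$ and $y\in X_i$, has the form $\sum_{i\in S}\alpha_ib_{i,y_i}$. It vanishes at any state pinned to $(y_i)$ on $S$. By Lemma 2.1, some member of $\mathcal N$ is balanced on $S$. This proves (b). ∎

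The next lemma is the main step. The power supplied from infinity is bounded, but it need not vanish, and we must select states for which it is nonpositive.

**LEMMA 3.4.** *Let the regions $C_0=U,C_1,\dots$ satisfy (2.1). If every region $L_n=C_n\setminus C_{n+1}^+$ is passive, then $U$ is passive.*

PROOF: Fix an admissible set for each $L_n$. The regions
$$U_n=U\setminus C_n^+=L_0\cup\partial C_1\cup L_1\cup\dots\cup\partial C_{n-1}\cup L_{n-1}$$
increase to $U$, and there are no edges between different $L_l$. Let $\mathcal R_n$ be the admissible set for $U_n$ given by Lemma 3.3. Restriction maps $\mathcal R_{n+1}$ into $\mathcal R_n$. The inverse limit $\mathcal R$ is a nonempty compact convex set of states balanced on $U$.

For $n\geqslant2$, every clique of $\mathcal E(U)$ which meets $\partial U$ belongs to $\mathcal E(U_n)$, and $\partial U\subseteq\partial U_n\subseteq\partial U\cup\partial C_n$. Thus
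$$Q_n:=\Pi_{U_n}-\Pi_U=\sum_{e\in\mathcal E(U_n)}\ \sum_{i\in e\cap\partial C_n}\phi_i^e$$
is defined on $\mathcal R_n\times\mathcal R_n$, and $|Q_n|\leqslant4\kappa\sup_l|\partial C_l|$. Passing from $U_n$ to $U_{n+1}$ adds only nonnegative terms to (3.2), so $Q_n\leqslant Q_{n+1}$ on $\mathcal R_{n+1}\times\mathcal R_{n+1}$.

Consequently $Q=\lim Q_n$ is a bounded symmetric function on $\mathcal R\times\mathcal R$, affine and lower semicontinuous in each variable, and
$$K_U=\lim_nK_{U_n}\leqslant\Pi_U+Q.\tag{3.3}$$

Consider the convex functions $r:\mathcal R\to\mathbb R$ satisfying
$$r(\nu)\geqslant\tfrac12Q(\nu,\nu),\qquad\forall\nu\in\mathcal R.\tag{3.4}$$
No continuity is required of them. Large constants qualify, and so does the infimum of any chain of such functions. By Zorn's lemma there is a minimal one, $r$. Put
$$\mathcal S=\{\mu\in\mathcal R:Q(\mu,\nu)\leqslant r(\nu)\text{ for all }\nu\in\mathcal R\}.$$
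This set is compact and convex. We verify (a) and (b).

Fix $\mu\in\mathcal S$ and put $c=\frac12\max\{Q(\mu,\mu),0\}$. If $\lambda=(1-t)\nu+t\mu$, with $\nu\in\mathcal R$ and $0\leqslant t\leqslant1$, then
$$\tfrac12Q(\lambda,\lambda)\leqslant(1-t)^2r(\nu)+t(1-t)r(\nu)+t^2c\leqslant(1-t)r(\nu)+tc.$$
Let $r'(\lambda)$ be the infimum of the right side over all such representations of $\lambda$. This is the lower boundary of the convex hull of the epigraph of $r$ and the point $(\mu,c)$. So $r'$ is convex, satisfies (3.4), and is at most $r$. Minimality gives $r'=r$, whence
$$Q(\mu,\mu)\leqslant r(\mu)\leqslant c=\tfrac12\max\{Q(\mu,\mu),0\}.$$
It follows that $c=0$ and $r(\mu)\leqslant0$. As $\mu\in\mathcal S$ was arbitrary, $Q\leqslant0$ on $\mathcal S\times\mathcal S$. Now (3.3) gives (a).

Fix $z\in X_{\partial U}$, and let $\mathcal R^z$ be the compact convex set of members of $\mathcal R$ pinned to $z$ on $\partial U$. Let $\nu=(\tilde x,\tilde p,\tilde w)\in\mathcal R$. For $n\geqslant2$, choose $\mu_n\in\mathcal R_n$ pinned to $z$ on $\partial U$ and to $\tilde x$ on the rest of $\partial U_n$. Each term of $Q_n$ then satisfies
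$$\phi_i^e(\mu_n,\nu)=\tilde w_i^e-\langle\tilde p_i^e,\tilde x_i\rangle=\tfrac12\phi_i^e(\nu,\nu).$$
Hence $Q_n(\mu_n,\nu)=\frac12Q_n(\nu,\nu)\leqslant r(\nu)$. The compact sets
$$\{\mu\in\mathcal R_n:\mu\text{ is pinned to }z\text{ on }\partial U,\ Q_n(\mu,\nu)\leqslant r(\nu)\}$$
are therefore nonempty. They form an inverse system because $Q_n\leqslant Q_{n+1}$. Thus $Q(\cdot,\nu)-r(\nu)$ is nonpositive somewhere on $\mathcal R^z$.

Finally, for a convex combination $\nu=\sum\alpha_l\nu_l$, the convexity of $r$ gives
$$\sum_l\alpha_l\big(Q(\cdot,\nu_l)-r(\nu_l)\big)\leqslant Q(\cdot,\nu)-r(\nu).$$
By Lemma 2.1, $\mathcal R^z$ meets $\mathcal S$. This proves (b). ∎

PROOF OF THEOREM 3.1: (i) ⇒ (ii). Call an end $\omega$ *bad* if every region $V$ with $\omega\in\Omega(V)$ contains a nonpassive region. The bad ends form a closed set.

We claim that $\Omega(U)$ contains a bad end whenever the region $U$ is not passive. By Lemma 3.3, deleting a finite set from a nonpassive region leaves a nonpassive component. Repeating this, we obtain decreasing connected nonpassive regions $V_n\subseteq U$ which eventually miss every finite set. They are infinite, so compactness gives an end $\omega\in\bigcap_n\Omega(V_n)$. If $\omega\in\Omega(V)$, then for large $n$ the connected set $V_n$ meets $V$ and misses $\partial V$, so $V_n\subseteq V$. Hence $\omega$ is bad.

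Suppose that $I$ is not passive. By Lemma 2.6, the bad ends form a nonempty countable compact Hausdorff space, which has an isolated point $\omega$. Choose a region $V$ such that $\omega$ is the only bad end in $\Omega(V)$, and a nonpassive region $U\subseteq V$. The claim gives $\omega\in\Omega(U)$. Take $C_n$ as in Lemma 2.6. No set $\Omega(C_n\setminus C_{n+1}^+)$ contains a bad end, so all these regions are passive. By Lemma 3.4, $U$ is passive, a contradiction. Thus $I$ is passive and the system has a solution.

The implication (ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that $\Gamma$ contains a subdivided binary tree. We construct an unsolvable system on this tree, taking all other spaces and interactions to be zero.

Call a branch vertex *active* if its generation is divisible by $3$. Let $H$ be a Hilbert space with an orthonormal basis $(u_a)$ indexed by the active vertices. For each vertex $i$ of the tree, let $E_i$ be the closed span of the $u_a$ for which $a$ is $i$ or a descendant of $i$. Let $P_i$ be the orthogonal projection onto $E_i$. Write $s_i=\sum_jx_j$, where $j$ runs over the children of $i$; this sum is orthogonal.

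For inactive $i$, let $X_i$ be the closed ball of radius $3$ in $E_i$, and let $T_i(x)=x_i-s_i$. For active $i$, let
$$X_i=\{tu_i+y:y\in E_i,\ y\perp u_i,\ t\geqslant0,\ t+\|y\|\leqslant1\},\qquad T_i(x)=x_i-s_i-u_i.$$
To see that these operators come from a monotone system, assign to the edge $e$ from $i$ to a child $j$ the interaction
$$T_i^e(x)=\tfrac12P_jx_i-x_j,\qquad T_j^e(x)=\tfrac12x_j.$$
Its quadratic form is $\frac12\|P_jx_i-x_j\|^2$. What remains of $T_i$ is $\frac12(x_i-\sum_jP_jx_i)$, with the additional terms $-u_i$ at active vertices and $\frac12x_i$ at the root. This is a monotone interaction on $\{i\}$. The system is bounded and affine.

Suppose that $x$ is a solution. Then $x_i$ is the metric projection onto $X_i$ of $s_i$ if $i$ is inactive, and of $s_i+u_i$ if $i$ is active. In the active case, projection onto a triangle in a plane containing $u_i$ and $s_i$ gives
$$x_i=\begin{cases}(1-\tfrac12\|s_i\|)u_i+\tfrac12s_i,&\|s_i\|\leqslant2,\\ s_i/\|s_i\|,&\|s_i\|\geqslant2.\end{cases}$$
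In particular, $\frac12\leqslant\|x_i\|^2\leqslant1$ at every active vertex.

Since $\sqrt8<3$, working upwards from the active vertices shows that $x_i=s_i$ at every inactive vertex. Hence, for active $i$, the vector $s_i$ is the orthogonal sum of the vectors at its eight nearest active descendants. Thus $\|s_i\|^2\geqslant4$ and $x_i=s_i/\|s_i\|$.

It follows that $\langle x_a,u_a\rangle=0$ for every active $a$. If $o$ is the root, then $\langle x_o,u_a\rangle$ is a multiple of $\langle x_a,u_a\rangle$. Hence $x_o=0$, although $\|x_o\|=1$. ∎

The existence part carries over to set-valued vector systems of the kind considered in [1, 20], when they have a monotone scalarisation.

**COROLLARY 3.5.** *Suppose that $\Gamma$ contains no subdivided binary tree and that the sets $X_i$ are uniformly bounded. Let the $T^e$ be uniformly bounded monotone set-valued maps with nonempty weak\* compact convex values, weak\* upper semicontinuous on line segments. For each $i$, suppose that*

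(i) *$C_i(x)$, $x\in X$, are convex cones in a topological vector space $Y_i$, and $\xi_i\in Y_i^*\setminus\{0\}$ is nonnegative on all of them;*

(ii) *$S_i:X\to2^{L(E_i,Y_i)}$ satisfies $\sum_{e\ni i}T_i^e(x|_e)\subseteq\{\xi_i\circ v:v\in S_i(x)\}$ for all $x\in X$.*

*Then there are $\bar x\in X$ and $\bar v_i\in S_i(\bar x)$ such that, for each $i$,*
$$\langle\bar v_i,y-\bar x_i\rangle\notin-\operatorname{int}C_i(\bar x),\qquad\forall y\in X_i.$$

PROOF: Generate $M_e$ from all points of the graph of $T^e$. The proof that $I$ is passive is unchanged. It gives a state $(\bar x,p,w)$ for which (3.1) holds with every element of $T^e(y)$. Upper semicontinuity on segments then gives, for each $y\in X_e$, an element $t^e\in T^e(\bar x|_e)$ with $\sum_{i\in e}\langle t_i^e-p_i^e,y_i-\bar x_i\rangle\geqslant0$. By Lemma 2.1, one $t^e$ serves for all $y$.

As in Lemma 3.2, $\langle\sum_{e\ni i}t_i^e,y-\bar x_i\rangle\geqslant0$ for $y\in X_i$. Choose $\bar v_i\in S_i(\bar x)$ with $\xi_i\circ\bar v_i=\sum_{e\ni i}t_i^e$. The conclusion follows because $\xi_i$ is negative on $-\operatorname{int}C_i(\bar x)$. ∎

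## 4. APPROXIMATE EXISTENCE RESULTS

**THEOREM 4.1.** *For a connected graph $\Gamma$ of bounded degree, the following are equivalent.*

(i) *$\Gamma$ contains no boundedly subdivided binary tree.*

(ii) *Every bounded uniformly continuous monotone system on $\Gamma$ is approximately solvable.*

(iii) *Every bounded uniformly continuous potential system on $\Gamma$ is approximately solvable.*

(iv) *Every bounded affine system on $\Gamma$ in which all the $A^e$ are self-adjoint and positive semidefinite is approximately solvable.*

For a bounded uniformly continuous system, let $\psi(t)$ be the supremum of $\|T_i(x)-T_i(y)\|$ over all $i,x,y$ such that $\|x_j-y_j\|\leqslant t$ for $j\in\{i\}^+$. Then $\psi$ is nondecreasing, $\psi\leqslant2\kappa$, and $\psi(t)\to0$ as $t\downarrow0$. A maximum over the empty set is taken to be $0$.

**LEMMA 4.2.** *Assume (i). For every finite $A\subseteq I$ and $\eta>0$, there is a finite $B\supseteq A^+$ with the following property. If $u:I\to[0,2]$ satisfies*
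$$\eta\sum_{i\in F}u_i\leqslant\sum_{i\in F}u_i\,\psi\Big(\max_{j\in\{i\}^+\setminus F}u_j\Big),\qquad\forall F\subseteq B,\tag{4.1}$$
*then $u=0$ on $A$.*

PROOF: Choose $\delta>0$ with $\psi(\delta)\leqslant\eta/2$. Let $B$ be given by Lemma 2.7 for the set $A^+$ and $h=\eta\delta/(8\kappa\Delta)$.

Put $J=\{i:u_i>\delta\}$ and let $F\subseteq J\cap B$. At most $\Delta|\partial F\cap J|$ vertices of $F$ have a neighbour in $J\setminus F$. Each of them contributes at most $4\kappa$ to the right side of (4.1), and every other $i\in F$ contributes at most $\eta u_i/2$. Therefore
$$\tfrac12\eta\delta|F|\leqslant\tfrac12\eta\sum_{i\in F}u_i\leqslant4\kappa\Delta|\partial F\cap J|.$$
By the choice of $B$, the set $J$ misses $A^+$. For $i\in A$, taking $F=\{i\}$ in (4.1) now gives $\eta u_i\leqslant\eta u_i/2$. ∎

PROOF OF THEOREM 4.1: (i) ⇒ (ii) and (iii). Let $\varepsilon>0$ and put $\eta_k=2^{-k-3}\varepsilon$ for $k\geqslant1$. Start with a singleton $B_0$, and let $B_k$ be given by Lemma 4.2 for $B_{k-1}$ and $\eta_k$. These sets exhaust $I$.

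We choose points $c^1,c^2,\dots\in X$ successively. At stage $k$, put
$$g_i^k(y)=3\sum_{1\leqslant l<k}\eta_l\|y-c_i^l\|,\qquad y\in X_i,$$
and fix the coordinates of $c^k$ outside $B_k$ arbitrarily. In the monotone case, use Lemma 2.2 on $X_{B_k}$ to choose the remaining coordinates so that
$$\langle T_i(c^k),y-c_i^k\rangle+g_i^k(y)-g_i^k(c_i^k)\geqslant0,\qquad i\in B_k,\ y\in X_i.\tag{4.2}$$
In the potential case, the function $f_k=\sum_{e\in\mathcal E(B_k)}f^e+\sum_{i\in B_k}g_i^k$ is bounded and norm continuous. Use Lemma 2.3 to arrange that
$$f_k(y)\geqslant f_k(c^k)-\eta_k\sum_{i\in B_k}\|y_i-c_i^k\|\tag{4.3}$$
whenever $y\in X$ agrees with $c^k$ outside $B_k$.

We show that $c^{k+1}=c^k$ on $B_{k-1}$. Write $c=c^k$, $x=c^{k+1}$ and $u_i=\|x_i-c_i\|$. For $F\subseteq B_k$, let $z$ equal $x$ on $F$ and $c$ elsewhere, and let $z'$ equal $c$ on $F$ and $x$ elsewhere.

In the monotone case, test (4.2) at stage $k$ with $x_i$ and at stage $k+1$ with $c_i$. Adding gives
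$$3\eta_ku_i\leqslant\langle T_i(c)-T_i(x),x_i-c_i\rangle,\qquad i\in F.$$
Monotonicity gives $\sum_{i\in F}\langle T_i(z)-T_i(c),x_i-c_i\rangle\geqslant0$. Hence
$$3\eta_k\sum_{i\in F}u_i\leqslant\sum_{i\in F}\langle T_i(z)-T_i(x),x_i-c_i\rangle.$$

In the potential case, test (4.3) at stage $k$ with $z$ and at stage $k+1$ with $z'$. On adding, the terms $g_i^k$ cancel and we obtain
$$\begin{aligned}
(2\eta_k-\eta_{k+1})\sum_{i\in F}u_i
&\leqslant\sum_{e\in\mathcal E(F)}\big(f^e(z)-f^e(c)-f^e(x)+f^e(z')\big)\\
&=\int_0^1\sum_{i\in F}\big\langle T_i(c+t(z-c))-T_i(z'+t(x-z')),x_i-c_i\big\rangle\,dt.
\end{aligned}$$

In both cases, the two arguments of $T_i$ agree on $F$ and are at distance $u_j$ in each coordinate $j\notin F$. Thus (4.1) holds with $\eta=\eta_k$, and Lemma 4.2 gives $x=c$ on $B_{k-1}$.

Each coordinate of $c^k$ is therefore eventually constant. Let $\bar x$ be the limit. Given $i$, choose $k$ such that $i\in B_k$ and $\bar x=c^k$ on $\{i\}^+$. The function $g_i^k$ has Lipschitz constant at most $3\varepsilon/8$. From (4.2), or by differentiating (4.3) along a segment in the $i$th coordinate, we get
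$$\langle T_i(\bar x),y-\bar x_i\rangle\geqslant-(3\varepsilon/8+\eta_k)\|y-\bar x_i\|\geqslant-\varepsilon,\qquad\forall y\in X_i.$$

The systems in (iv) are uniformly continuous, monotone and potential, so each of (ii) and (iii) implies (iv).

(iv) ⇒ (i). We first construct a Lipschitz map which shifts a sequence after erasing small initial segments. Let $P_n$ now denote the projection of $\ell_2$ onto its first $n$ coordinates, with $P_0=0$. Let $\theta$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac12,\infty)$, and be affine on $[\frac14,\frac12]$. For $\|s\|\leqslant1$, put
$$\tau(s)_n=s_n\theta(\|P_ns\|),\qquad
G_0(s)=\big(\max\{\tfrac34-\|s\|,0\},\,\tau(s)_1,\,\tau(s)_2,\dots\big).$$
Then $\|\tau(s)-\tau(s')\|\leqslant5\|s-s'\|$. The indices with $\|P_ns\|<\frac12$ carry squared norm at most $\frac14$, so $\|\tau(s)\|^2\geqslant\|s\|^2-\frac14$. Considering the cases $\|s\|\leqslant\frac58$ and $\|s\|\geqslant\frac58$ gives $\|G_0(s)\|\geqslant\frac18$.

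Thus $G=G_0/\|G_0\|$ maps the unit ball into the unit sphere and has some Lipschitz constant $L\geqslant1$. For every $n\geqslant0$,
$$\|s\|\geqslant\tfrac34,\quad\|P_ns\|\leqslant\tfrac14\quad\Longrightarrow\quad P_{n+1}G(s)=0.\tag{4.4}$$

Choose $k=2^m$ with $26L^2/\sqrt k\leqslant\frac1{16}$. For $a=(a_1,\dots,a_k)$ in the Hilbert sum $(\ell_2)^k$, define $\hat a\in\ell_2$ by $\hat a_n=(\sum_ja_{j,n}^2)^{1/2}$. The map $a\mapsto\hat a$ preserves norms and is nonexpansive. Put
$$D=\overline{\operatorname{co}}\big\{(a,\,G(\hat a),\,\tfrac12\|a\|^2):\|a\|\leqslant1\big\}\subseteq(\ell_2)^k\oplus\ell_2\oplus\mathbb R.$$
The diameter of $D$ is at most $3$. For $(a,b,t)\in D$ and $\|z\|\leqslant1$,
$$\|b-G(\hat z)\|^2\leqslant2L^2\big(t-\langle z,a\rangle+\tfrac12\|z\|^2\big).\tag{4.5}$$
Indeed, at the generating points the right side is $L^2\|a-z\|^2$, and the inequality defines a closed convex set.

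Suppose that $\Gamma$ contains a subdivided binary tree with paths of length at most $\ell$. Now call a branch vertex active if its generation is divisible by $m$. Each active vertex $v$ has $k$ nearest active descendants, its *successors*. Give $v$ the unknown $(a_v,b_v,t_v)\in D$, indexing the components $a_{v,w}$ of $a_v$ by the successors $w$.

For each such pair $v,w$, let $w=i_0,i_1,\dots,i_N=v$ be the path joining them, so that $N\leqslant\ell m$. Give each interior vertex $i_r$ a separate variable $y_r$ for this path, ranging over the unit ball of $\ell_2$. Put $y_0=b_w$ and $y_N=a_{v,w}$. The feasible set at an inactive vertex is thus a product of at most $k$ balls.

For each path, add $\frac N2\|y_r-y_{r-1}\|^2$ to the potential of the edge $\{i_{r-1},i_r\}$. At each active vertex, put $f^{\{v\}}=\sqrt k\,t_v$. Take all other spaces and potentials to be zero, and let $T^e=\nabla f^e$. This is a system of the kind in (iv).

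Suppose that it has an $\varepsilon$-solution with $\varepsilon\leqslant1$. Testing an interior variable $y_r$ against $\frac12(y_{r-1}+y_{r+1})$ gives
$$2N\|y_r-\tfrac12(y_{r-1}+y_{r+1})\|^2\leqslant\varepsilon.$$
Hence, if $\varepsilon$ is small enough in terms of $\ell$ and $m$, then on every path
$$\|N(y_r-y_{r-1})-(a_{v,w}-b_w)\|\leqslant1/k,\qquad1\leqslant r\leqslant N.$$

Fix an active vertex $v$ and put $z=k^{-1/2}(b_w)_w$, where $w$ runs over its successors. Then $\|z\|\leqslant1$. By the last estimate, the first component of $T_v$ is within $1$ of $a_v-\sqrt k\,z$, and the second has norm at most $3$. The third is $\sqrt k$. Thus
$$T_v=\sqrt k\,(-z,0,1)+\rho,\qquad\|\rho\|\leqslant4.$$
Testing with $(z,G(\hat z),\frac12\|z\|^2)\in D$ gives
$$t_v-\langle z,a_v\rangle+\tfrac12\|z\|^2\leqslant13/\sqrt k.$$
By (4.5) and the choice of $k$,
$$\|b_v-G(\hat z)\|\leqslant\tfrac14.\tag{4.6}$$

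In particular, $\|b_v\|\geqslant\frac34$ at every active vertex, so always $\|\hat z\|\geqslant\frac34$. If $\|P_nb_w\|\leqslant\frac14$ at every active vertex $w$, then $\|P_n\hat z\|\leqslant\frac14$. By (4.4) and (4.6), $\|P_{n+1}b_v\|\leqslant\frac14$ at every active vertex $v$. Induction from $n=0$ yields $\|b_v\|\leqslant\frac14$, a contradiction. ∎

**COROLLARY 4.3.**

(i) *Every bounded monotone system on the lattice $\mathbb Z^d$ has a solution if and only if $d=1$.*

(ii) *On a connected graph of bounded degree and subexponential growth, in particular on every $\mathbb Z^d$, each bounded uniformly continuous system which is monotone or potential is approximately solvable.*

(iii) *On a regular tree of finite degree at least three, some bounded affine system which is both monotone and potential is not approximately solvable.*

PROOF: The graph $\mathbb Z$ has no vertex of degree three. For $d\geqslant2$, the lattice contains the configuration of Lemma 2.4, and hence a subdivided binary tree. A subdivision with paths of length at most $\ell$ has at least $2^n$ vertices within distance $\ell n$ of its root, which subexponential growth excludes. A regular tree of degree at least three contains the binary tree itself. Apply Theorems 3.1 and 4.1. ∎

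**REMARK 4.1.** Solvability of all finite subsystems cannot replace monotonicity or the existence of a potential, even on a ray. For $n\geqslant0$, let $X_n$ be the unit ball of $\ell_2$ and let $T_n(x)=x_n-G(x_{n+1})$. Every finite subsystem is solved by substitution. A $\frac1{16}$-solution would satisfy $\|x_n-G(x_{n+1})\|\leqslant\frac14$ for all $n$, which the induction following (4.6) rules out.

The uniform bound on the interactions cannot be dropped either. The operators $L^{2n}T_n$ also admit no $\frac1{16}$-solution, and they are sums of the monotone interactions
$$T^{\{0\}}(x)=\tfrac12x_0,\qquad
T^{\{n,n+1\}}(x)=\Big(L^{2n}\big(\tfrac12x_n-G(x_{n+1})\big),\ \tfrac12L^{2n+2}x_{n+1}\Big).$$

**REMARK 4.2.** The proof of Theorem 4.1(ii) uses monotonicity only in the weaker form $\sum_i\langle T_i(x)-T_i(y),x_i-y_i\rangle\geqslant0$ for points differing in finitely many coordinates. The proof of Theorem 3.1(ii) uses monotonicity of each interaction. We do not know whether the weaker form suffices there.
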